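\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Interchange of Minimization and Expectation\\ in Randomized Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized maximum a posteriori (MAP) method perturbs the data and the prior mean of an inverse problem, solves each perturbed problem, and averages the solutions. If minimization and expectation can be interchanged, the average converges to the MAP point. This is so for affine forward maps. We ask for which other maps it is so, assuming only continuity. For Gaussian perturbations we prove that, unless the map is affine, the average misses the MAP point for almost every pair of prior mean and data. No other nondegenerate perturbation law restores the interchange for all pairs, and with a sketched misfit it fails for every nonconstant map. Surprisingly, the exceptional pairs can include all data: for any given prior we construct a nonlinear map whose average converges to the MAP point whatever is observed. Finally, for a scalar observation the leading small-noise error vanishes exactly when the graph of the map is a minimal surface. A nonlinear map can achieve this if and only if there are at least eight parameters.
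\end{abstract}

\noindent\textbf{Keywords:} randomized maximum a posteriori, Bayesian inversion, nearest-point projection, eikonal equation, minimal surfaces

\section{Introduction}

In a Bayesian inverse problem, a parameter $\bs u\in\R^n$ is inferred from noisy observations $\bs d\in\R^k$ of $\mathcal F(\bs u)$, where $\mathcal F$ is the parameter-to-observable (PtO) map. With prior $\mathcal N(\bs u_0,\bs\Gamma)$ and noise $\mathcal N(0,\bs\Sigma)$, the posterior density is proportional to $e^{-\mathcal J}$, where
\[
\mathcal J(\bs u;\bs u_0,\bs d)=\tfrac12\|\bs d-\mathcal F(\bs u)\|_{\bs\Sigma^{-1}}^2+\tfrac12\|\bs u-\bs u_0\|_{\bs\Gamma^{-1}}^2 .
\]
When every evaluation of $\mathcal F$ requires solving a partial differential equation, long Markov chains are often unaffordable. Minimizing $\mathcal J$ to find the MAP point $\bs u^{\rm MAP}$ is usually still feasible.

This has made optimization-based samplers popular. The randomized maximum likelihood method of Kitanidis \cite{Kitanidis} and Oliver, He and Reynolds \cite{Oliver} minimizes $\mathcal J$ after adding centered random vectors $\bs\delta$ and $\bs\sigma$ to the prior mean and the data. Randomize-then-optimize \cite{Bardsley} is a close relative. Wang, Bui-Thanh and Ghattas \cite{Wang} derived the method from stochastic programming and called it randomized MAP (RMAP). Wittmer, Krishnanunni, Nguyen and Bui-Thanh \cite{Wittmer} then placed it in a common framework with sketching and the ensemble Kalman filter. The methods in that framework that average many minimizers rest on the interchange
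\begin{equation}\label{eq:swap}
\argmin_{\bs u}\E\,\mathcal J(\bs u;\bs u_0+\bs\delta,\bs d+\bs\sigma)
=\E\argmin_{\bs u}\mathcal J(\bs u;\bs u_0+\bs\delta,\bs d+\bs\sigma),
\end{equation}
which is assumed in \cite[Section 3.1]{Wittmer}. The left side is $\bs u^{\rm MAP}$, and the right side is the limit of the RMAP average.

Identity \eqref{eq:swap} holds for linear maps, and \cite{Wang} cautions that the two sides differ in general. The interchange theorem \cite[Theorem 14.60]{RW} does not settle the matter, because it lets $\bs u$ depend on the perturbation. The convergence statement in \cite{Wittmer} also assumes that almost every perturbed cost is convex and twice differentiable. For Gaussian $\bs\sigma$ this already forces $\mathcal F$ to be affine, since the Hessian is affine in $\bs\sigma$. Ba, de Wiljes, Oliver and Reich \cite{Ba} derive importance weights that correct the law of the samples, but a law can differ from the posterior and still be centered at the MAP point. The closest quantitative result is Box's formula \cite{Box} for the leading small-noise bias of smooth least squares problems. It does not decide exact equality, and it vanishes identically for some nonlinear maps. To our knowledge, no converse of the linear result is available.

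\emph{The main contribution of this paper is to determine the continuous PtO maps for which \eqref{eq:swap} holds on a non-negligible set of pairs $(\bs u_0,\bs d)$.} For Gaussian perturbations they are exactly the affine maps (Theorem \ref{thm:gauss}). Theorems \ref{thm:general} and \ref{thm:sketch} treat other perturbation laws and sketched misfits. Theorem \ref{thm:exception} shows that the corresponding statement for a single fixed prior is false, even if \eqref{eq:swap} is required for all data. Theorem \ref{thm:small} identifies the nonlinear maps for which the interchange comes closest to holding at small noise.

\section{An analysis of averaged minimizers through the geometry of nearest points}

Boldface symbols refer to the original problem and plain symbols to its whitened form. The matrices $\bs\Gamma$ and $\bs\Sigma$ are positive definite, and $\mathcal F:\R^n\to\R^k$ is continuous. Minimizers are always global. We write $|\cdot|$ for the Euclidean norm and $D$ for the derivative, and ``a.e.'' refers to Lebesgue measure. Set
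\[
x=\bs\Gamma^{-1/2}\bs u_0,\qquad z=\bs\Sigma^{-1/2}\bs d,\qquad y=(x,z),\qquad
\xi=(\bs\Gamma^{-1/2}\bs\delta,\bs\Sigma^{-1/2}\bs\sigma),
\]
and let $F(u)=\bs\Sigma^{-1/2}\mathcal F(\bs\Gamma^{1/2}u)$. We always assume $\E\xi=0$ and $\E|\xi|^2<\infty$.

The graph $M$ of $F$ is the closed set of points $m(u)=(u,F(u))$, and the cost is $\frac12|y-m(u)|^2$. Let $P(y)$ be a Borel choice of a point of $M$ nearest to $y$. With $\Pi(x,z)=x$, define
\[
T(y)=\Pi P(y),\qquad W(y)=y-P(y),\qquad \bar T(y)=\E\,T(y+\xi).
\]
Thus $T$ is the whitened MAP point and $W$ is the residual.

\begin{proposition}[Properties of the nearest point]\label{prop:near}
\leavevmode
\begin{enumerate}
\item[i)] $|P(y)|\le 2|y|+|m(0)|$.
\item[ii)] $P(y)$ is a subgradient at $y$ of the finite convex function
$\varphi(y)=\max_{m\in M}\,(y\cdot m-\frac12|m|^2)$. In particular, $P$ is monotone and the nearest point is unique a.e.
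\item[iii)] For a.e.\ $y$, $P$ is differentiable at $y$ with symmetric derivative. At these points $DT\,W=0$ and $DW\,W=W$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows from $|P(y)-y|\le|m(0)-y|$. The second holds because the maximum defining $\varphi(y)$ is attained exactly at the nearest points. Alexandrov's theorem \cite[Theorem 14.25]{Villani} states that for a.e.\ $y$ there is a symmetric matrix $A$ such that every subgradient of $\varphi$ at $y+v$ equals $\nabla\varphi(y)+Av+o(|v|)$. This gives differentiability. Finally, $P(y)$ is the unique nearest point to $y-sW(y)$ for $0<s\le1$, so $DP\,W=0$.
\end{proof}

For independent copies $\xi^i$ of $\xi$, the law of large numbers now gives
\[
\bs u_N^{\rm RMAP}=\frac1N\sum_{i=1}^N\bs\Gamma^{1/2}T(y+\xi^i)
\xrightarrow[N\to\infty]{a.s.}\bs\Gamma^{1/2}\bar T(y).
\]
Hence \eqref{eq:swap} is the equation $\bar T(y)=T(y)$. If $F$ is affine, so is $T$, and the equation holds everywhere. The next lemma goes back from $T$ to $F$.

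\begin{lemma}[Affine MAP estimates]\label{lem:lattice}
Suppose that there are a point $y$, a lattice $\Lambda\subset\R^{n+k}$ of full rank and a matrix $B$ such that $T(y+e)=T(y)+Be$ for all $e\in\Lambda$. Then $F$ is affine.
\end{lemma}

\begin{proof}
Let $w\in\ker B$. Since the torus $\R^{n+k}/\Lambda$ is compact, there are integers $q_j\to\infty$ and points $e_j\in\Lambda$ with $e_j-q_jw\to0$. Then $T(y+e_j)\to T(y)$. By continuity of $F$, the points $P_j=P(y+e_j)$ converge to $P(y)$. For each $m\in M$, the nearest-point property reads
\[
(y+e_j-P_j)\cdot(m-P_j)\le\tfrac12|m-P_j|^2 .
\]
Dividing by $q_j$ and passing to the limit gives $w\cdot(m-P(y))\le0$. The same holds for $-w$. Therefore $M$ lies in $P(y)+(\ker B)^\perp$, an affine subspace of dimension at most $n$. Since $M$ is a graph over $\R^n$, it equals this subspace.
\end{proof}

\subsection{Gaussian perturbations}

Convolution with a nondegenerate Gaussian density turns a function of linear growth into a real-analytic function on the whole space. So if $\bar T=T$ on some set, the MAP estimate agrees there with a globally analytic map. The following lemma shows how restrictive this is. The set may have empty interior, and $F$ need not have a derivative anywhere.

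\begin{lemma}[Rigidity of the MAP estimate]\label{lem:key}
Let $G:\R^{n+k}\to\R^n$ be real-analytic, and suppose that $G=T$ on a set of positive measure. Then $G$ is affine. Its derivative $Q$ satisfies $QQ^T=Q\Pi^T$, and $DP(y)Q^T=Q^T$ at some point $y$ where $P$ is differentiable.
\end{lemma}

\begin{proof}
Let $E$ be the set where $G=T$. After removing a null set, we may assume that every point of $E$ is a Lebesgue density point of $E$ at which Proposition \ref{prop:near}\,iii) holds. We use the following principle repeatedly: a map that vanishes on $E$ and is differentiable at $y\in E$ has zero derivative at $y$. Otherwise it would be nonzero on a truncated open cone with vertex $y$, and $y$ would not be a density point. As a first application,
\begin{equation}\label{eq:DG}
DG=DT=\Pi(I-DW)\quad\text{on }E.
\end{equation}

We next show that $G$ is constant along the entire line through $y\in E$ in the direction of the residual. For $j\ge1$ let
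\[
R_j(y)=D^jG(y)[W(y),\dots,W(y)].
\]
On $E$ we have $R_1=DT\,W=0$. Each $R_j$ is differentiable at the points of $E$, and there $DW\,W=W$ gives
\[
DR_j\,W=R_{j+1}+jR_j .
\]
By induction and the principle, all $R_j$ vanish on $E$. They are the derivatives at $t=0$ of the analytic function $t\mapsto G(y+tW(y))$. Consequently
\[
G(y+tW(y))=G(y)\qquad\text{for all }y\in E,\ t\in\R .
\]

Apply the principle to this identity for each fixed $t$. The result is
\[
DG(y+tW(y))\,\big(I+t\,DW(y)\big)=DG(y)\qquad\text{for all }y\in E,\ t\in\R .
\]
If $DW(y)v=\mu v$ with $\mu\ne0$, the choice $t=-1/\mu$ yields $DG(y)v=0$. Since $DW(y)$ is symmetric, such eigenvectors span its range. Hence
\begin{equation}\label{eq:kill}
DG\,DW=0\quad\text{on }E .
\end{equation}
Together with \eqref{eq:DG}, this gives $DG\,DG^T=DG\,(I-DW)\Pi^T=DG\,\Pi^T$ on $E$. The two outer expressions are analytic and $E$ has positive measure, so they agree on all of $\R^{n+k}$.

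The diagonal entries of this identity are $|\nabla G_i|^2=\partial G_i/\partial x_i$. Thus $\psi=2G_i-x_i$ solves the eikonal equation $|\nabla\psi|=1$ on the whole space. Such solutions are classically known to be affine (see \cite{CC}), and we recall why. Differentiation gives $D^2\psi\,\nabla\psi=0$, so the integral curves of $\nabla\psi$ are straight lines. With $e=\nabla\psi(0)$ we obtain $\psi(te)=\psi(0)+t$ for all real $t$. As $\psi$ is $1$-Lipschitz,
\[
t-|y-te|\le\psi(y)-\psi(0)\le-t+|y+te| .
\]
Both bounds tend to $e\cdot y$ as $t\to\infty$, so $G$ is affine. The last assertion of the lemma is the transpose of \eqref{eq:kill}.
\end{proof}

Geometrically, the normal lines of a curved graph have focal points, namely $y-W(y)/\mu$. The MAP estimate escapes them by ceasing to be smooth, whereas an analytic map must stay constant along each line through its focal points.

\begin{theorem}[The interchange holds everywhere or almost nowhere]\label{thm:gauss}
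Let $(\bs\delta,\bs\sigma)$ be a centered Gaussian vector with any positive definite covariance. If $\mathcal F$ is continuous and not affine, then for a.e.\ $(\bs u_0,\bs d)$ the average $\bs u_N^{\rm RMAP}$ converges almost surely to a point different from $\bs u^{\rm MAP}$.
\end{theorem}

\begin{proof}
Suppose that $\bar T=T$ on a set of positive measure. By Lemma \ref{lem:key}, $\bar T$ is affine, so it equals its own Gaussian convolution. The Gaussian convolution of $T-\bar T$ therefore vanishes. This convolution is injective on functions of linear growth, by uniqueness of the Laplace transform, so $T=\bar T$ a.e. For a.e.\ $y$ the equality then holds at every point of $y+\mathbb Z^{n+k}$. Lemma \ref{lem:lattice} shows that $F$ is affine.
\end{proof}

By Fubini's theorem, for almost every prior mean the limit is wrong with probability one over the data. This is consistent with the nonlinear heat conduction experiment in \cite[Table 4]{Wittmer}. The relative errors of RMAP reported there are $14.66\%$, $16.39\%$ and $16.17\%$ for $N=100$, $1000$ and $5000$.

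\subsection{General perturbations}

The framework of \cite{Wittmer} admits arbitrary centered laws with finite variance, including discrete ones. Theorem \ref{thm:gauss} cannot hold as stated for bounded laws. If $F$ is affine on a large ball, then for an open set of $y$ all the perturbed problems see only the affine part. Nevertheless, no choice of law makes the interchange valid in general.

\begin{theorem}[No perturbation law restores the interchange]\label{thm:general}
Let $(\bs\delta,\bs\sigma)$ have any centered law with finite, positive definite covariance. Then \eqref{eq:swap} holds for a.e.\ $(\bs u_0,\bs d)$ if and only if $\mathcal F$ is affine.
\end{theorem}

\begin{proof}
Only necessity needs proof. We use a linear-growth version of the Choquet--Deny theorem \cite{CD}, obtained from Hoeffding's decomposition \cite{Hoeffding}. Assume $\bar T=T$ a.e., and let $s_j=\xi^1+\dots+\xi^j$. By Fubini's theorem, for a.e.\ $y$ the walk $(y+s_j)_{j\ge0}$ almost surely avoids the null set where $\bar T\neq T$. Fix such a $y$. Then $T(y+s_j)$ is a square-integrable martingale, and exchangeability gives
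\[
\E[T(y+s_N)\mid\xi^i,\xi^j]=T(y+\xi^i+\xi^j),\qquad 1\le i<j\le N .
\]
Define
\[
U_{ij}=T(y+\xi^i+\xi^j)-T(y+\xi^i)-T(y+\xi^j)+T(y).
\]
Its conditional mean given $\xi^i$ alone, or given $\xi^j$ alone, is zero. Hence the $U_{ij}$ are pairwise orthogonal, and $\E[T(y+s_N)\cdot U_{ij}]=\E|U_{ij}|^2$. Bessel's inequality and Proposition \ref{prop:near}\,i) yield
\[
\binom N2\,\E|U_{12}|^2\le\E|T(y+s_N)|^2=O(N).
\]
It follows that $U_{12}=0$ almost surely.

Write $\Delta_eT=T(\cdot+e)-T$. By Fubini's theorem and the continuity of translation in $L^1_{\rm loc}$, we have $\Delta_e\Delta_{e'}T=0$ a.e.\ for all $e,e'$ in the support of $\xi$. This support contains a basis of $\R^{n+k}$. Let $\Lambda$ be the lattice it generates. For a.e.\ $y$, all second differences of $T$ along the basis vanish at every point of $y+\Lambda$. Thus $T$ is affine on $y+\Lambda$, and Lemma \ref{lem:lattice} applies.
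\end{proof}

\section{Sketch, perturb, then average}

The method called RMA+RMAP$_1$ in \cite[Section 3.2]{Wittmer} also draws a fresh sketch of the misfit for every solve. In whitened variables a sketch is a random positive semidefinite $k\times k$ matrix $S$, independent of $\xi$, with $\E S=I$. Let
\[
f_S(x,z)=\min_u\ \tfrac12|x-u|^2+\tfrac12(z-F(u))^TS\,(z-F(u)),
\]
and let $T_S(x,z)$ be a measurable choice of minimizer. The method averages independent copies of $T_S(y+\xi)$. We call the sketch \emph{nondegenerate} if $v^TSv$ is not almost surely constant for any $v\ne0$. Gaussian and Achlioptas sketches with any finite number of vectors are nondegenerate.

One might hope that for some nonlinear map the bias due to sketching cancels the bias due to perturbation. Lemma \ref{lem:key} excludes this.

\begin{theorem}[Averages of sketched solutions]\label{thm:sketch}
Let $\xi$ be Gaussian as in Theorem \ref{thm:gauss}, and let $S$ be nondegenerate. If $F$ is continuous and not constant, then $\E\,T_S(y+\xi)\ne T(y)$ for a.e.\ $y$.
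\end{theorem}

\begin{proof}
Comparison with $u=0$ gives $|T_S-x|^2\le2f_S\le|x|^2+\|S\|\,|z-F(0)|^2$. So $\tilde T=\E T_S$ has linear growth and $\tilde f=\E f_S$ is continuous. Suppose that the analytic map $G(y)=\E\,\tilde T(y+\xi)$ equals $T$ on a set of positive measure. By Lemma \ref{lem:key} it is affine, with derivative $Q=[Q_x\ \ Q_z]$ satisfying $QQ^T=Q_x$. As in the proof of Theorem \ref{thm:gauss}, $\tilde T=G$ a.e.

For fixed $S$ and $z$, the function $\frac12|x|^2-f_S$ is convex in $x$ with subgradient $T_S$. Taking expectations shows that $\nabla_x\tilde f=x-G$ a.e. By integration and continuity,
\[
\tilde f(x+p,z)=\tilde f(x,z)+p\cdot(x-G(x,z))+\tfrac12p^T(I-Q_x)p
\]
for all $x,z,p$. Since $\tilde f$ is nonnegative and vanishes on $M$, we obtain, for all $u$ and $p$,
\begin{equation}\label{eq:quad}
G(m(u))=u,\qquad 2\tilde f(u+p,F(u))=p^T(I-Q_x)p .
\end{equation}

Let $y$ be the point supplied by Lemma \ref{lem:key}, and let $u=T(y)$. Fix $p\in\R^n$ and put $v=(v_x,v_z)=Q^Tp$. For each real $s$, the graph contains the points $P(y+stv)=m(u)+stv+o(t)$. Using them as competitors gives
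\[
\limsup_{t\to0}\ 2t^{-2}f_S(u+tp,F(u))\le q_S(s):=|p-sv_x|^2+s^2v_z^TSv_z .
\]
The expression under the limit is at most $|p|^2$, by comparison with $u$. The reverse Fatou lemma and \eqref{eq:quad} therefore give
\[
p^T(I-Q_x)p\le\E\min_sq_S(s)\le\E q_S(1)=|p|^2-2p\cdot v_x+|v|^2=p^T(I-Q_x)p .
\]
Hence $s=1$ minimizes $q_S$ almost surely, which means that $v_z^TSv_z=(p-v_x)\cdot v_x$. Nondegeneracy forces $v_z=0$. As $p$ was arbitrary, $Q_z=0$.

The first identity in \eqref{eq:quad} now gives $Q_x=I$. The second gives $f_S(u+p,F(u))=0$ almost surely, so $S(F(u+p)-F(u))=0$ almost surely. Taking expectations shows that $F$ is constant.
\end{proof}

\section{A nonlinear map tuned to its prior}

In practice the prior is fixed and only the data vary. It is natural to guess that \eqref{eq:swap}, required for all data, still forces $\mathcal F$ to be affine. We show that this guess is wrong.

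Until Theorem \ref{thm:exception}, let $n=k=1$, let the prior mean be $0$, and let $\xi=(X,Z)$ be standard normal. Write $\gamma$ for the standard normal density on $\R$. Put $a=1/5$ and $b=a+\eta$, where $\eta\in(0,1/20]$ is fixed below. Let $\mathcal C$ be the class of odd continuous functions $F$ that are nondecreasing on $[0,a]$, satisfy $F(a)=1$, are affine on $[a,b]$, and vanish on $[b,\infty)$. Only the \emph{rising arc}, the part of the graph over $[0,a]$, is free. We will adjust it so that the MAP estimate reproduces the RMAP limit
\[
\tau_F(d)=\bar T(0,d).
\]

\begin{proposition}[Shape of the RMAP limit]\label{prop:shape}
There are $\eta\in(0,1/20]$ and a continuous function $\ell>0$ on $\R$ such that, for every $F\in\mathcal C$, the function $\tau_F$ belongs to
\[
\mathcal K=\big\{\tau\in C^1(\R):\ \tau\text{ is odd},\ |\tau|\le a,\ \ell\le\tau'\le\tfrac12,\ \tau'\text{ is $1$-Lipschitz}\big\}.
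\]
\end{proposition}

\begin{proof}
Write $P=(T,Y)$. Since $M=-M$, the map $P$ is odd a.e., so $\tau_F$ is odd. The map $\E P(y+\xi)$ is the gradient of the smooth function $\E\varphi(y+\xi)$. We exchange its mixed partial derivatives and differentiate the Gaussian density, as is usual for perturbed optimizers \cite{Berthet}. This gives
\begin{gather*}
\tau_F'(d)=\E[X\,Y(X,d+Z)]=\E\,\omega(d+Z),\\
\omega(z)=\int_0^\infty x\,\big(Y(x,z)-Y(-x,z)\big)\gamma(x)\,dx .
\end{gather*}
The function $\omega$ is even a.e. To estimate it, fix $x,z>0$ and write $(u,v)=P(x,z)$ and $(u',v')=P(-x,z)$.

\emph{Upper bound.} The points $(\pm\max(x,b),0)$ belong to $M$, so both $(x,z)$ and $(-x,z)$ are within distance $z+b$ of $M$. Hence $v'\ge-b$. Since $v\le1$, we get $\omega\le(1+b)/\sqrt{2\pi}<1/2$.

\emph{Lower bound.} Points of $M$ with negative abscissa have nonpositive height, so they are farther from $(x,z)$ than the origin is. Thus $u\ge0$ and $v\ge0$. There are three cases.
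\begin{enumerate}
\item[(A)] $u\le a$.
\item[(B)] $a<u\le b$. One can move from $(u,v)$ within $M$ in the direction $(-\eta,1)$, so $z-v\le\eta(x-u)$. This implies $v\ge z-\eta x$. It also implies $z\le1+\eta(z+b)$, and so $z\le2$.
\item[(C)] $u>b$. Then $u=x$, and the distance from $(x,z)$ to $M$ is $z$.
\end{enumerate}
We also have $u'\le a$. Indeed, any point of $M$ with larger abscissa is farther from $(-x,z)$ than a point of the rising arc at the same height. We claim that
\begin{equation}\label{eq:gap}
v-v'\ge-\eta x\,\mathbf 1_{\{z\le2\}} .
\end{equation}
This is clear if $v'\le0$, so let $v'>0$. Then $0<u'\le a$. Moreover $v'\le z$, since otherwise a point of the rising arc at height $z$ would be closer to $(-x,z)$. In case (A), monotonicity of $P$ gives $u\ge u'$, and hence $v\ge v'$. In case (B), $v\ge z-\eta x\ge v'-\eta x$. In case (C), the point $(-x,0)$ is in $M$, so $(u',v')$ is within distance $z$ of $(-x,z)$. It is then at distance less than $z$ from $(x,z)$, a contradiction. This proves \eqref{eq:gap}.

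Now let $z>2$ and $s=\sqrt{2z-1}$, and suppose $s<x<s+a$. The tip $(a,1)$ is at distance less than $z$ from $(x,z)$, so case (A) holds. The tip is the nearest point of the rising arc, and so $v=1$. On the other hand, every point of $M$ with positive height is at squared distance more than $x^2+(z-1)^2>z^2$ from $(-x,z)$. Hence $v'\le0$. Together with \eqref{eq:gap}, this gives $\omega(z)\ge\int_s^{s+a}x\gamma(x)\,dx$. On $(2,3)$ the integral is at least an absolute constant $c_0>0$.

By \eqref{eq:gap} we also have $\omega\ge-\eta$ on $[-2,2]$ and $\omega\ge0$ elsewhere. Therefore
\[
\tau_F'(d)\ge\ell(d):=c_0\,\Prob(2<|d|+Z<3)-\eta\,\Prob(-2\le|d|+Z\le2).
\]
The ratio of the first probability to the second increases with $|d|$, by the monotone likelihood ratio of the normal family. So $\ell>0$ everywhere once we fix $\eta<c_0\,\Prob(2<Z<3)$.

\emph{Remaining conditions.} We have $|\tau_F''(d)|=|\E[Z\,\omega(d+Z)]|\le1$. For $z>2$, the cases above and the bound $u'\le a$ show that $T(x,z)\le a$ for $x\neq0$ unless $T(x,z)=x>\sqrt{2z-1}$. Gaussian tail bounds and the linear growth of $T$ then give $\limsup_{d\to\infty}\tau_F(d)\le a$. Since $\tau_F$ is odd and increasing, $|\tau_F|\le a$.
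\end{proof}

We give $\mathcal K$ the topology of locally uniform convergence of $\tau$ and $\tau'$.

\begin{proposition}[Prescribing the MAP estimate]\label{prop:prescribe}
For each $\tau\in\mathcal K$ there is $F_\tau\in\mathcal C$ whose unique MAP point at $(0,d)$ is $\tau(d)$, for every $d\in\R$. The map $\tau\mapsto F_\tau$ is continuous with respect to uniform convergence in $\mathcal C$.
\end{proposition}

\begin{proof}
We construct the height $\theta(d)=F_\tau(\tau(d))$ from the equation
\begin{equation}\label{eq:height}
\theta(d)=1-\int_d^\infty\frac{\tau(s)\tau'(s)}{s-\theta(s)}\,ds .
\end{equation}
Note that $\int_0^\infty\tau\tau'\le a^2/2$. On continuous functions from $[3/2,\infty)$ to $[0,1]$, the right side of \eqref{eq:height} is therefore a contraction with constant $2a^2$, and its values lie in $[1-a^2,1]$. This defines $\theta$ on $[3/2,\infty)$.

The function $r=d-\theta$ solves $r'=1-\tau\tau'/r$, with $1/2\le r(3/2)<3/4$. We continue it to the left, using two bounds.
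\begin{itemize}
\item Since $\tau\tau'\le d/4$, the function $r-d/2$ is nondecreasing wherever it is positive. It is negative at $3/2$, so $r\le d/2$ to the left of $3/2$.
\item On an interval $[d_1,3/2]$ with $d_1>0$ we have $\tau\tau'\ge c$ for some $c>0$. There $r$ decreases wherever $r<c$, so $r\ge\min(c,1/2)$.
\end{itemize}
Thus $\theta$ extends to $(0,\infty)$ with $\theta'=\tau\tau'/(d-\theta)>0$, and it increases from $0$ to $1$. Extend it to an odd function. Define $F_\tau\in\mathcal C$ by $F_\tau(\tau(d))=\theta(d)$ and by $F_\tau=1$ on $[\tau(\infty),a]$.

For $s\ne0$ the differential equation gives
\[
\frac{\partial}{\partial s}\,\frac{\tau(s)^2+(d-\theta(s))^2}2=(s-d)\,\theta'(s).
\]
So $(\tau(d),\theta(d))$ is the unique nearest point to $(0,d)$ on the closure of the curve $(\tau,\theta)$. Every point of $M$ outside this closure has height in $[-1,1]$. It is farther from $(0,d)$ than the point of the closure at the same height, whose abscissa is smaller in absolute value. Hence the MAP point is $\tau(d)$.

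Finally, let $\tau_j\to\tau$ in $\mathcal K$. The contraction estimate gives
\[
\sup_{d\ge3/2}|\theta_j-\theta|\le\frac1{1-2a^2}\int_{3/2}^\infty\frac{|\tau_j\tau_j'-\tau\tau'|}{s-1}\,ds .
\]
This tends to zero, because the integral over $[L,\infty)$ is at most $a^2/(L-1)$. Continuous dependence for differential equations extends the pointwise convergence to all $d>0$. The functions $F_{\tau_j}$ are monotone on $[0,a]$, and their graphs contain the points $(\tau_j(d),\theta_j(d))\to(\tau(d),\theta(d))$. They therefore converge pointwise to the continuous function $F_\tau$, and by monotonicity the convergence is uniform.
\end{proof}

\begin{theorem}[Exact interchange for a nonlinear map]\label{thm:exception}
Let $n,k\ge1$, and fix any $\bs u_0$, $\bs\Gamma$ and $\bs\Sigma$. Let $\bs\delta\sim\mathcal N(0,\bs\Gamma)$ and $\bs\sigma\sim\mathcal N(0,\bs\Sigma)$ be independent. There is a bounded, continuous, non-affine map $\mathcal F$ such that, for every $\bs d\in\R^k$, the MAP point is unique and $\bs u_N^{\rm RMAP}\to\bs u^{\rm MAP}$ almost surely.
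\end{theorem}

\begin{proof}
Whiten the problem and translate the prior mean to zero. First let $n=k=1$. The set $\mathcal K$ is nonempty and convex, and it is compact by the Arzel\`a--Ascoli theorem. By Propositions \ref{prop:shape} and \ref{prop:prescribe}, $\tau\mapsto\tau_{F_\tau}$ maps $\mathcal K$ into itself.

This map is continuous. Indeed, if $F_j\to F$ uniformly in $\mathcal C$, the nearest points converge wherever the nearest point for $F$ is unique. Dominated convergence gives $\tau_{F_j}\to\tau_F$ pointwise, and hence in the compact set $\mathcal K$. The Schauder--Tychonoff theorem provides a fixed point $\tau$. For $F_*=F_\tau$ we have $T(0,d)=\tau(d)=\bar T(0,d)$ for all $d$.

For general $n$ and $k$, take $F(u)=(F_*(u_1),0,\dots,0)$. The cost separates, and the remaining components of the MAP point are the linear functions $T_i(y)=x_i$.
\end{proof}

The null set in Theorem \ref{thm:gauss} can thus contain a whole slice $\{\bs u_0\}\times\R^k$. The agreement is fragile. By Theorem \ref{thm:gauss}, almost every change of the prior mean destroys it for almost all data.

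\section{Small noise and minimal surfaces}

We now ask how closely a smooth nonlinear map can satisfy \eqref{eq:swap}. Multiply both covariances by $\rho^2$. This leaves $T$ unchanged and replaces the perturbation by $\rho\xi$, with $\xi$ standard normal. If $u$ is the true parameter, the prior mean and the data lie within $O(\rho)$ of $m(u)$. The relevant error is therefore
\[
\beta_\rho(u,\zeta)=\E\,T(m(u)+\rho\zeta+\rho\xi)-T(m(u)+\rho\zeta),\qquad \zeta\in\R^{n+k}.
\]

Let $F$ be $C^\infty$. Near $m=m(u)$, write $M$ as the graph of a map $h$ from its tangent space to its normal space, with $h(0)=0$ and $Dh(0)=0$. In orthonormal coordinates, the normal vectors $h_{ij}=\partial_i\partial_jh(0)$ form the second fundamental form, and $H=\sum_ih_{ii}$ is the mean curvature vector. The graph is \emph{minimal} if $H$ vanishes everywhere. Equivalently,
\begin{equation}\label{eq:mse}
\sum_{i,j}\big[(I+DF^TDF)^{-1}\big]_{ij}\,\partial_i\partial_jF=0 ,
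\end{equation}
and then $h$ satisfies the same system.

The first formula below is Box's bias \cite{Box} in geometric form. The underlying identity $\Delta P=H$ on $M$ can be found in \cite{AS}. We also need the next term.

\begin{proposition}[Expansion of the error]\label{prop:expand}
For fixed $u$ and $\zeta$, we have $\beta_\rho=\frac12\rho^2\,\Pi H+O(\rho^3)$ as $\rho\to0$. If $M$ is minimal, then
\[
\beta_\rho=\rho^3\sum_{i,j}(\zeta\cdot h_{ij})\,\Pi h_{ij}+O(\rho^4).
\]
\end{proposition}

\begin{proof}
The map $P$ is smooth near $m$ and has linear growth. Taylor's formula and Gaussian tail bounds give $\beta_\rho=\frac12\rho^2\,\Pi\Delta P(m+\rho\zeta)+O(\rho^4)$.

Use tangential and normal coordinates centered at $m$. The nearest point $(s,h(s))$ to a nearby point $(y_1,y_2)$ solves
\[
s-y_1=Dh(s)^T(y_2-h(s)).
\]
Fix a small normal vector $\nu$ and let $A=I-(\nu\cdot h_{ij})_{ij}$. Moving $(0,\nu)$ in a normal direction leaves $s=0$ unchanged. Along the tangential line $(te,\nu)$, differentiating twice at $t=0$ gives
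\[
\dot s=A^{-1}e,\qquad \ddot s=A^{-1}\sum_{i,j}\dot s_i\dot s_j\,\nabla\partial_i\partial_j(\nu\cdot h)(0).
\]
The second derivative of $P$ along this line is $(\ddot s,\sum_{i,j}\dot s_i\dot s_jh_{ij})$. Summing over an orthonormal basis of tangent vectors $e$ yields
\[
\Delta P(m+\nu)=\sum_{i,j}(A^{-2})_{ij}\,\big(A^{-1}\nabla\partial_i\partial_j(\nu\cdot h)(0),\ h_{ij}\big).
\]
At $\nu=0$ this equals $H$, which proves the first formula.

If $M$ is minimal, system \eqref{eq:mse} for $h$ gives $\Delta h(s)=O(|s|^2)$. So $\Delta h$ and its gradient vanish at $0$. Since $A^{-2}=I+2(\nu\cdot h_{ij})_{ij}+O(|\nu|^2)$, we obtain
\[
\Delta P(m+\nu)=2\sum_{i,j}(\nu\cdot h_{ij})h_{ij}+O(|\nu|^2).
\]
The tangential derivatives of $\Delta P$ at $m$ vanish, because $\Delta P=0$ on $M$. The second formula follows.
\end{proof}

\begin{theorem}[Order of the interchange error]\label{thm:small}
Let $F$ be smooth. Assume that $k=1$, or that $DF$ has rank $k$ on a dense set.
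\begin{enumerate}
\item[i)] $\beta_\rho(u,\zeta)=o(\rho^2)$ for all $u,\zeta$ if and only if the graph of $F$ is minimal. In that case $\beta_\rho=O(\rho^3)$.
\item[ii)] $\beta_\rho(u,\zeta)=o(\rho^3)$ for all $u,\zeta$ if and only if $F$ is affine.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:expand}. For necessity, note that normal vectors have the form $(-DF^Tw,w)$. So $\Pi$ is injective on the normal space wherever $DF$ has rank $k$. Under either assumption there is a dense set of points at which $DF$ has rank $k$ or $F$ is locally constant. At these points $\Pi H=0$ implies $H=0$, and $\Pi h_{ij}=0$ implies $h_{ij}=0$. Statement i) follows by continuity.

In ii), the graph is minimal by i), and the coefficient of $\rho^3$ vanishes. Take $\zeta=(p,0)$ and form the inner product of this coefficient with $p$. The result is $\sum_{i,j}(p\cdot\Pi h_{ij})^2=0$ for all $p$. Thus the second fundamental form vanishes on a dense set, hence everywhere, and $F$ is affine.
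\end{proof}

The maps in i) are the subject of Bernstein's problem. For $k=1$, every smooth solution of \eqref{eq:mse} on $\R^n$ is affine when $n\le7$ \cite{Simons}, and non-affine solutions exist when $n\ge8$ \cite{BDG}. These two theorems give the following threshold.

\begin{corollary}[A critical number of parameters]
For a single observation, a smooth non-affine PtO map with $\beta_\rho(u,\zeta)=o(\rho^2)$ for all $u,\zeta$ exists if and only if $n\ge8$.
\end{corollary}

With two observations, two parameters suffice. Let $F$ be an entire holomorphic function on $\mathbb C=\R^2$. Then $I+DF^TDF$ is a multiple of the identity and $F$ is harmonic, so \eqref{eq:mse} holds. For the complex map $F(u)=u^2$, for example, the error is $O(\rho^3)$. For the real map $F(u)=u^2$ it is $-2u(1+4u^2)^{-2}\rho^2+O(\rho^3)$.

\section{Conclusions}

Treating the MAP point as a nearest point on the graph of the PtO map allowed us to decide when minimization and expectation can be interchanged, with no assumption beyond continuity. With Gaussian perturbations the interchange holds everywhere for affine maps and almost nowhere for all others. Changing the law does not make it hold in general, and sketching the misfit extends the failure to every nonconstant map. An error plateau in an RMAP average should therefore be expected for nonlinear problems, even when every solve is exact. There are two kinds of exception. A map tuned to one prior can satisfy the interchange for all data, and a minimal graph gains one order at small noise.

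The results concern global minimizers in finite dimensions, and outside the small-noise regime they do not bound the size of the error from below. The map in Theorem \ref{thm:exception} has corners. We do not know whether a real-analytic map can have the same property.

\end{document}
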